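# A SHORT PROOF OF THE RATE OF CONVERGENCE FOR THE NUMBER OF DISTINCT OBSERVATIONS FROM A MIXTURE OF DIRICHLET PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K_n$ count the distinct values in a sample of size $n$ from a Dirichlet process with a continuous base distribution and a random total mass $\theta$. Yamato (2012) proved that the distribution function of $K_n/\log n$ converges uniformly to that of $\theta$ at the rate $O(\log^{-1/3}n)$, provided that $\theta$ has a bounded density and that $E(\theta^{-1})$ and $E(\theta^2)$ are finite. We prove this using only the conditional mean and variance of $K_n$ and Chebyshev's inequality. For a bounded density with $E(\theta^p)<\infty$, where $p\ge1$, the same argument gives the rate $O(\log^{-p/(2p+1)}n)$. A separate example shows that no larger exponent is valid for this whole class.

*Key Words and Phrases:* Chebyshev's inequality, Ewens sampling formula, mixture of Dirichlet processes, rate of convergence.

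## 1. Introduction

Let $\theta$ be a positive random variable with distribution function $\gamma$, and fix a continuous distribution $G_0$ on $\mathbb R$. A random distribution which, given $\theta$, is a Dirichlet process with parameter $\theta G_0$ is called a mixture of Dirichlet processes with mixing distribution $\gamma$. We draw $n$ observations from it and write $K_n$ for the number of different values among them. Its conditional law is

$$
P(K_n=k\mid\theta=t)=\begin{bmatrix}n\\k\end{bmatrix}\frac{t^k}{t^{[n]}}\qquad(k=1,\dots,n), \tag{1}
$$

where $t^{[n]}=t(t+1)\cdots(t+n-1)$ and the Stirling number in brackets is the coefficient of $t^k$ in $t^{[n]}$ (Antoniak (1974)). The quantity to be estimated is

$$
\Delta_n=\sup_{-\infty<x<\infty}\left|P\left(\frac{K_n}{\log n}\le x\right)-\gamma(x)\right|.
$$

Yamato (2012, Proposition 2.1) showed that $\Delta_n=O(\log^{-1/3}n)$ if $\gamma$ has a bounded density and $E(\theta^{-1})$ and $E(\theta^2)$ are finite, and he raised the problem of improving this rate. His proof, the only earlier one known to us, passes from $K_n$ to $\theta$ through two Poisson mixtures and a normal mixture. Its four steps use the Barbour–Hall inequality, Yannaros' comparison of Poisson laws, a Berry–Esseen bound, and the smoothing lemma for characteristic functions.

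Our aim is to replace these steps by a direct comparison of $K_n/\log n$ with $\theta$. The ingredients are classical. The representation of $K_n$ as a Bernoulli sum is also Yamato's starting point, and the estimates of its mean and variance are standard (see, for example, Tsukuda (2019)). Chebyshev's inequality is used as in Bernstein's proof of the Weierstrass theorem (for the half-line, see Szász (1950)). For exchangeable Bernoulli sequences, Mijoule et al. (2016, Proposition 3.1) bound the Wasserstein distance to the mixing law by a conditional second moment. In that setting, Dolera and Favaro (2018, Proposition 1.2) obtain uniform rates when the mixing distribution function is Hölder continuous. The analogous problem for Poisson mixtures was studied by Adell and de la Cal (1993).

## 2. Rate of convergence of $K_n/\log n$

Throughout, $n\ge3$, $\ell=\log n>1$ and $Y_n=K_n/\ell$. Subsection 2.1 bounds the conditional mean square of $Y_n-\theta$, and Subsection 2.2 deduces the following result.

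**Proposition 2.1.** *Suppose that $\gamma$ has a density bounded by $L$, and that $E(\theta^p)<\infty$ for some $p\ge1$. Then, for every $n\ge3$,*

$$
\Delta_n\le\frac{10L+E(\theta^p)}{(\log n)^{p/(2p+1)}}. \tag{2}
$$

The case $p=1$ already contains Yamato's theorem. Under his assumptions we may also take $p=2$, which gives $O(\log^{-2/5}n)$. Subsection 2.3 concerns the sharpness of (2) and plays no part in its proof.

### 2.1. Mean and variance of $K_n$

By (1),

$$
E(z^{K_n}\mid\theta=t)=\frac{(tz)^{[n]}}{t^{[n]}}=\prod_{j=0}^{n-1}\frac{j+tz}{j+t}.
$$

So, given $\theta=t$, the law of $K_n$ is that of a sum of independent Bernoulli variables with means $t/(t+j)$, $0\le j<n$. Its mean $m(t)$ satisfies

$$
t\ell-t^2\ \le\ t\log\frac nt\ \le\ \int_0^n\frac{t\,du}{t+u}\ \le\ m(t)\ \le\ 1+\sum_{j=1}^{n-1}\frac tj\ \le\ t\ell+t+1. \tag{3}
$$

The summand with $j=0$ is the constant $1$, so the variance satisfies $v(t)\le m(t)-1\le 2t\ell$.

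Let $1\le a\le\ell^{1/3}$ and $0<t\le a$. Then (3) gives $|m(t)-t\ell|\le2a^2$, and hence

$$
E\big((K_n-t\ell)^2\mid\theta=t\big)=v(t)+(m(t)-t\ell)^2\le2a\ell+4a^4\le6a\ell .
$$

Division by $\ell^2$ gives the estimate we need.

**Lemma 2.2.** *If $1\le a\le\ell^{1/3}$ and $0<t\le a$, then*

$$
E\big((Y_n-t)^2\mid\theta=t\big)\le 6a/\ell .
$$

### 2.2. Chebyshev's inequality and mixture

Fix $x\in\mathbb R$ and $1\le a\le\ell^{1/3}$, and put $s=\sqrt{6a/\ell}$. If exactly one of the inequalities $Y_n\le x$ and $t\le x$ holds, then $|Y_n-t|\ge|t-x|$. For $0<t\le a$, Chebyshev's inequality and Lemma 2.2 therefore give

$$
\big|P(Y_n\le x\mid\theta=t)-\mathbf 1_{\{t\le x\}}\big|\le\min\left\{1,\frac{s^2}{(t-x)^2}\right\}, \tag{4}
$$

where the minimum is $1$ at $t=x$. The right-hand side has integral $4s$ over $-\infty<t<\infty$. For $t>a$ we bound the left-hand side by $1$. Integrating against the density of $\theta$, and using $4\sqrt6<10$ and Markov's inequality, we obtain

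$$
|P(Y_n\le x)-\gamma(x)|\le4Ls+P(\theta>a)\le10L\sqrt{\frac a\ell}+\frac{E(\theta^p)}{a^p}.
$$

Take $a=\ell^{1/(2p+1)}$, which lies in $[1,\ell^{1/3}]$ because $p\ge1$. Then $\sqrt{a/\ell}=a^{-p}=\ell^{-p/(2p+1)}$, and Proposition 2.1 is proved. $\square$

### 2.3. Sharpness and examples

Fix $p\ge1$. For $k=1,2,\dots$, put

$$
a_k=2^k,\qquad w_k=k^{-2}a_k^{-p},\qquad I_k=(a_k,a_k+w_k].
$$

Since $w_k\le1/2$, these intervals are disjoint. Let $\gamma$ have the density equal to $c=1/\sum_kw_k$ on their union and to $0$ elsewhere. Then $E(\theta^{-1})\le1/2$ and $E(\theta^p)\le c\sum_k(2a_k)^pw_k<\infty$.

Write $a=a_k$ and $w=w_k$, take $n=\lceil\exp(a^{2p+1})\rceil$, and let $k\to\infty$. We have $\ell\ge a^3$ and $\ell\sim a^{2p+1}$. Comparing the two distribution functions at $x=a$ gives

$$
\Delta_n\ge P(Y_n\le a,\ \theta\in I_k)-P(Y_n>a,\ \theta\le a). \tag{5}
$$

On the event $\{\theta\le a\}$ we have $\theta\le(a+1)/2\le3a/4$ almost surely. By Lemma 2.2 and Chebyshev's inequality, the last probability in (5) is at most

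$$
\frac{6a/\ell}{(a/4)^2}=\frac{96}{a\ell}=o(w).
$$

Next put $b=a+w$. The Bernoulli means $t/(t+j)$ increase with $t$, so the first probability in (5) is at least $cw\,P(K_n\le a\ell\mid\theta=b)$. By (3),

$$
m(b)-a\ell\le w\ell+b+1=o(a^{p+1}),
$$

$$
v(b)=m(b)-\sum_{j=0}^{n-1}\frac{b^2}{(b+j)^2}=b\ell+O(a^2)\sim a^{2p+2}.
$$

By Lindeberg's theorem, the standardized row sums of a triangular array of independent Bernoulli variables converge in law to $N(0,1)$ whenever the variances of the sums tend to infinity. Consequently

$$
\liminf_{k\to\infty}P(K_n\le a\ell\mid\theta=b)\ge\frac12,
$$

and (5) yields $\Delta_n\ge(c/2-o(1))w$. Finally, for $r>p/(2p+1)$,

$$
\ell^rw\sim k^{-2}\,2^{k(r(2p+1)-p)}\to\infty .
$$

This establishes the next statement.

**Proposition 2.3.** *For each $p\ge1$ there is a mixing distribution with a bounded density, and with $E(\theta^{-1})$ and $E(\theta^p)$ finite, such that*

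$$
\limsup_{n\to\infty}\,(\log n)^r\Delta_n=\infty\qquad\text{for every } r>\frac p{2p+1}.
$$

In particular, $2/5$ is the largest exponent valid for all mixing distributions that satisfy Yamato's assumptions.

We close with the examples of Yamato (2012), for which (4) gives more. Let $L_k$ be the supremum of the density on $(k-1,k]$, and let $N=\lfloor\ell^{1/3}\rfloor$. For each $k\le N$, integrate (4) over $(k-1,k]$ with the choice $a=k$. This gives

$$
\Delta_n\le\frac{10}{\sqrt\ell}\sum_{k=1}^\infty\sqrt k\,L_k+P(\theta>N).
$$

For (I) the Rayleigh distributions, (II) the gamma distributions with shape parameter at least $1$, and (III) the triangular distributions, the series converges and $P(\theta>N)\le E(\theta^2)/N^2=O(\ell^{-2/3})$. Hence $\Delta_n=O(\log^{-1/2}n)$ in all three cases. This includes the exponential distribution, for which $E(\theta^{-1})=\infty$. We do not claim that the exponent $1/2$ is best possible for these particular families.
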